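\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\iv}{^{-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cB}{\overline{\mathbb B}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\adj}{adj}

\title{Optimal neighbourhoods in subregularity conditions\\ for set-valued mappings with convex graphs}
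\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient slope conditions for uniform subregularity are usually stated on two different balls. We ask how much of the constant must be lost if a single bounded neighbourhood is used, and its shape may be adapted to the space but not to the mapping. The mappings have closed convex graphs passing through the reference point. In every normed space of dimension $n\ge2$ we construct a convex neighbourhood on which the loss is at most the factor $2-2/n$. In $\ell_\infty^n$ and $\ell_1^n$ no neighbourhood, convex or not, does better. For any Banach space of dimension at least two, the infimum of the attainable factors is the growth rate of an explicit switched linear system. It never exceeds $2$, and it is less than $2$ exactly when the space is Q-convex. In particular, it equals $2$ in every nonreflexive space.
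\end{abstract}

\section{Introduction}\label{S1}

A basic task in the study of a parametric inclusion $\by\in F(p,x)$ is to bound the distance from a point $x$ to the solution set by the residual $d(\by,F(p,x))$. Linear bounds of this kind are known as \emph{subregularity} estimates. They are usually verified through slopes or their dual counterparts; cf.\ \cite{AC,DR,Iof}. To use such an estimate, one has to know both its constant and the set on which it holds, and the definition below keeps track of both.

All spaces are real. By a \emph{neighbourhood} we always mean a bounded open set containing $0$. We write $F_p:=F(p,\cdot)$ and $\|(x,y)\|_\ga:=\max\{\|x\|,\ga\|y\|\}$.

\begin{definition}\label{D1}
Let $X$ and $Y$ be Banach spaces, $P$ a nonempty set, $F:P\times X\rightrightarrows Y$, $\bx\in X$, $\by\in Y$, $U\subset X$ a neighbourhood, $\al>0$ and $\mu\in{]0,+\infty]}$. We say that $F$
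\begin{enumerate}
\item satisfies the \emph{$\al$-slope condition} on $\bx+U$ with $\mu$ if, for some $\ga>0$,
\begin{equation}\label{slope}
\sup_{(u,v)\in\gph F_p,\ (u,v)\ne(x,y)}
\frac{\|y-\by\|-\|v-\by\|}{\|(u,v)-(x,y)\|_\ga}\ge\al
\end{equation}
whenever $p\in P$, $x\in(\bx+U)\setminus F_p\iv(\by)$, $y\in F(p,x)$ and $\|y-\by\|<\al\mu$;
\item is \emph{$\al$-subregular up to the factor $L\ge1$} on $\bx+U$ with $\mu$ if
\begin{equation}\label{est}
\al\, d(x,F_p\iv(\by))\le L\,d(\by,F(p,x))
\end{equation}
whenever $p\in P$, $x\in\bx+U$ and $d(\by,F(p,x))<\al\mu$.
\end{enumerate}
\end{definition}

For $U=B_\de(0)$ and $L=1$, property (ii) is the uniform subregularity studied by Cuong and Kruger \cite{CK21}. When the graphs of all $F_p$ are closed and convex, their Theorem~3.1 says that the $\al$-slope condition on $B_\de(\bx)$ is necessary for this property, and that the same condition on $B_{\de+\mu}(\bx)$ is sufficient. They point out the discrepancy between the two balls. It is inherited by their local slope, subdifferential, normal cone and coderivative conditions.

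We study how far this discrepancy can be removed. Our basic assumption is
\begin{equation}\label{A}
\gph F_p\text{ is closed and convex, and }(\bx,\by)\in\gph F_p,\quad\text{for all }p\in P.
\end{equation}
For a singleton $P$, this is the usual setting of metric subregularity of a mapping with closed convex graph.

\begin{definition}\label{D2}
Let $X$ be a Banach space, $U\subset X$ a neighbourhood, and $\mu\in{]0,+\infty]}$. A number $L\ge1$ is \emph{admissible} for $(U,\mu)$ if property (i) in Definition~\ref{D1} implies property (ii) for all $Y$, $P$, $F$, $\bx$, $\by$ satisfying \eqref{A} and all $\al>0$. The \emph{gap} $\Gamma(U,\mu)$ is the infimum of the admissible numbers, with $\inf\emptyset=+\infty$. The \emph{optimal gap} of $X$ is
\[
\kappa(X):=\inf_{U,\,\mu}\Gamma(U,\mu).
\]
\end{definition}

\begin{remark}
\begin{enumerate}
\item Property (ii) in Definition~\ref{D1} with $L=1$ implies property (i) for any $U$: take $\ga=\al\iv$, $v=\by$, and an almost nearest solution $u$. Thus $\Gamma(U,\mu)=1$ means that the slope condition characterizes subregularity with no change of the set or of the constants.
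\item The set $U$ is chosen before the mapping. It need not be convex or symmetric.
\item Neither convexity nor the condition $(\bx,\by)\in\gph F_p$ can simply be omitted from \eqref{A}, although the latter can be relaxed; see Section~\ref{S6}.
\end{enumerate}
\end{remark}

The closest earlier results concern error bounds for functions on balls. By \cite[Theorem~3.2]{CK22}, a slope bound on a ball of radius $\de$ centred at a solution gives an error bound up to the factor $L$ on the ball of radius $\de L/(L+1)$. This factor tends to infinity as the two balls approach each other. For convex functions on a Hilbert space, Bolte et al.\ \cite[Theorem~5]{BNPS} obtained the error bound on the original ball without any loss.

On the geometric side, the gap is related to radial retractions. The radial retraction onto the unit ball is $2$-Lipschitz. In dimensions at least three it is nonexpansive only in inner product spaces \cite{FK}, and its Lipschitz constant is less than $2$ exactly in uniformly nonsquare spaces \cite{The}. Karlovitz \cite{Kar} found that every normed plane contains a convex body, in general different from the ball, onto which the radial retraction is nonexpansive. Gruber \cite{Gru} showed that this body is unique up to scaling; see also \cite[Section~12]{MS}. We know of no earlier result giving the best constant that can be guaranteed by a choice of the body in dimension $n\ge3$.

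The subject of this paper is the optimization over the shape of the neighbourhood. For a Banach space $X$ with $\dim X\ge2$, we prove the following.
\begin{enumerate}
\item The number $\kappa(X)$ is the exponential growth rate of the switched linear system generated by the operators $x\mapsto\ang{v^*,x}v-\ang{v^*,v}x$ with $\|v\|\le1$ and $\|v^*\|\le1$. Allowing nonconvex neighbourhoods does not lower the infimum (Theorem~\ref{T1}).
\item If $\dim X=n$, an explicit symmetric convex neighbourhood has gap at most $2-2/n$ (Theorem~\ref{T2}). In $\ell_\infty^n$ and $\ell_1^n$, every neighbourhood has gap at least $2-2/n$ (Theorem~\ref{T3}).
\item One always has $\kappa(X)\le2$, with strict inequality if and only if $X$ is Q-convex (Theorem~\ref{T4}). In a nonreflexive space, no choice of the neighbourhood or of an equivalent norm gives a factor less than $2$.
\end{enumerate}
Assertion (ii) extends the theorem of Karlovitz to all finite dimensions, with the sharp constant. It also strengthens Bohnenblust's theorem \cite{Boh} that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. We show that these projections can all be chosen as the tangent projections of a single convex body.

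Section~\ref{S2} fixes the notation and recalls the tools. The formula for the optimal gap is derived in Section~\ref{S3}. Sections~\ref{S4} and~\ref{S5} treat finite dimensional and general Banach spaces, respectively. In Section~\ref{S6}, the solution sets are allowed to move away from the reference point.

\section{Preliminaries}\label{S2}

Unless stated otherwise, $X$ is a Banach space with $\dim X\ge2$. Its open and closed unit balls are $\B$ and $\cB$, the closed unit ball of $X^*$ is $\cB^*$, and $B_\de(x):=x+\de\B$. For $u\in X$ and $u^*\in X^*$, we write $u\otimes u^*$ for the operator $x\mapsto\ang{u^*,x}u$. If $\ang{u^*,u}=1$, then $I-u\otimes u^*$ is the projection onto $\ker u^*$ along $u$, and its norm is at least $1$.

The \emph{gauge} of a neighbourhood $U$ is given by $g(0):=0$ and
\[
g(x):=\min\{t>0\mid x/t\in\cl U\},\qquad x\ne0.
\]
It is positively homogeneous, and $g(x)=1$ implies $x\in\cl U$. If $r\B\subset U\subset R\B$, then
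\begin{equation}\label{equiv}
\|x\|/R\le g(x)\le\|x\|/r,\qquad x\in X.
\end{equation}
If $U$ is convex, then $g$ is continuous and sublinear, and $U=\{x\mid g(x)<1\}$. In this case $u^*\in\partial g(u)$ means that $u^*\le g$ and $\ang{u^*,u}=g(u)$, and we set
\begin{equation}\label{ell}
\ell(U):=\sup\{\|I-u\otimes u^*\|\mid g(u)=1,\ u^*\in\partial g(u)\}.
\end{equation}
Operator norms always refer to the given norm of $X$. Clearly $1\le\ell(U)<+\infty$, $\ell(\de U)=\ell(U)$ for $\de>0$, and $\ell(\B)\le2$.

We need the Ekeland variational principle and the formula for the subdifferential of a maximum; cf.\ \cite{Iof,Zal}.

\begin{lemma}\label{EVP}
Let $\Omega$ be a complete metric space, $f:\Omega\to\R_+$ lower semicontinuous, $z\in\Omega$ and $\beta>0$. There is a point $\hat z\in\Omega$ with $f(\hat z)+\beta d(\hat z,z)\le f(z)$ and $f(\hat z)\le f(w)+\beta d(w,\hat z)$ for all $w\in\Omega$.
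\end{lemma}

\begin{lemma}\label{max}
Let $K$ be a compact metric space, and let $\varphi:K\times\R^n\to\R$ be continuous, and convex in the second variable. Put $f:=\max_{k\in K}\varphi(k,\cdot)$. Then $\partial f(x)$ is the closed convex hull of the sets $\partial\varphi(k,\cdot)(x)$ over all $k$ with $\varphi(k,x)=f(x)$.
\end{lemma}

\begin{remark}
Under \eqref{A}, the gap does not depend on which of the five conditions in \cite[Sections~3 and~4]{CK21} is used in Definition~\ref{D2}.
\begin{enumerate}
\item By convexity, the quotient in \eqref{slope} does not decrease as $(u,v)$ moves along a segment towards $(x,y)$. So \eqref{slope} is equivalent to both the restricted nonlocal and the local slope inequalities of \cite{CK21}. The slope of a convex function is the distance from $0$ to its subdifferential. By the convex sum rule, \eqref{slope} therefore means that
\[
\|u^*\|+\ga\iv\|v^*-y^*\|\ge\al
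\]
for all normals $(u^*,-v^*)$ to $\gph F_p$ at $(x,y)$ and all $y^*\in\partial\|\cdot\|(y-\by)$.
\item The coderivative condition of \cite{CK21} requires, for some $\eta>0$, that $\|u^*\|\ge\al$ for all such vectors with $\|v^*-y^*\|<\eta$. We may take $\eta$ finite, and then the condition implies \eqref{slope} with $\ga=\eta/\al$. Conversely, \eqref{slope} implies it for every small $\eta$, with $\al-\eta/\ga$ in place of $\al$. Letting $\eta\downarrow0$ shows that the admissible numbers are the same.
\end{enumerate}
\end{remark}

\section{Upper and Lower Estimates for the Gap}\label{S3}

In this section, $U$ is a neighbourhood with gauge $g$, $r\B\subset U\subset R\B$, and $\mu\in{]0,+\infty]}$.

The upper estimate comes from the usual Ekeland argument, as in \cite[Theorem~3.1]{CK21}. The only addition is that a descent step is pulled back radially when it leaves a slightly smaller copy of $U$.

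\begin{proposition}\label{up}
If $U$ is convex, then $\ell(U)$ is admissible for $(U,\mu)$.
\end{proposition}

\begin{proof}
Assume \eqref{A} and the $\al$-slope condition with some $\ga$. We may take $\bx=0$ and $\by=0$. Fix $p$, and put $S:=F_p\iv(0)$ and $L:=\ell(U)$. If \eqref{est} fails, there are $x\in U$ and $y\in F_p(x)$ with $\|y\|<\al\mu$ and $L\|y\|<\al d(x,S)$. Choose $\beta$ and $\rho$ with
\[
\|y\|/d(x,S)<\beta<\al/L,\qquad g(x)<\rho<1.
\]
Apply Lemma~\ref{EVP} to $(u,v)\mapsto\|v\|$ on $\Omega:=\{(u,v)\in\gph F_p\mid g(u)\le\rho\}$ with the metric given by $\|\cdot\|_\ga$. We obtain $(\hat x,\hat y)\in\Omega$ with $\|\hat y\|\le\|y\|$, $\|\hat x-x\|\le\|y\|/\beta<d(x,S)$, and
\begin{equation}\label{ek}
\|\hat y\|-\|v\|\le\beta\|(u,v)-(\hat x,\hat y)\|_\ga\quad\text{for all }(u,v)\in\Omega.
\end{equation}
Thus $\hat x\in U\setminus S$. By \eqref{slope}, there is a pair $(h,k)$ with $(\hat x+h,\hat y+k)\in\gph F_p$ and
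\[
c:=\|\hat y\|-\|\hat y+k\|>\beta L\max\{\|h\|,\ga\|k\|\}.
\]
Since $0<c\le\|k\|$ and $L\ge1$, we have $\beta\ga<1$. For $t\in{]0,1]}$, set
\[
\lambda_t:=\max\{1,g(\hat x+th)/\rho\},\quad
(u_t,v_t):=\lambda_t\iv(\hat x+th,\hat y+tk),\quad
e_t:=(1-\lambda_t\iv)\|\hat y+tk\|.
\]
The graph is convex and contains $(0,0)$, so $(u_t,v_t)\in\Omega$. Moreover,
\begin{equation}\label{yest}
\|\hat y\|-\|v_t\|\ge tc+e_t>\beta\ga(t\|k\|+e_t)\ge\beta\ga\|v_t-\hat y\|.
\end{equation}

If $g(\hat x)<\rho$ or $g'(\hat x;h)\le0$, then $(u_t-\hat x)/t\to h$ as $t\downarrow0$. Otherwise the limit is $h-\ang{u^*,h}\hat x/\rho$, where $u^*\in\partial g(\hat x)=\partial g(\hat x/\rho)$ is chosen with $\ang{u^*,h}=g'(\hat x;h)$. In either case, the limit has norm at most $L\|h\|$. Hence $\beta\|u_t-\hat x\|<tc$ for small $t$. Together with \eqref{yest}, this contradicts \eqref{ek}.
\end{proof}

All our lower bounds rest on the mappings constructed in the next proof. They have $Y=\R$ and involve no parameter. Convexity of $U$ is not assumed.

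\begin{lemma}\label{test}
If $L$ is admissible for $(U,\mu)$, then
\begin{equation}\label{retr}
\|z/g(z)-x\|\le L\|z-x\|\quad\text{whenever}\quad g(x)=1<g(z)\ \text{ and }\ \|z-x\|<\mu.
\end{equation}
\end{lemma}

\begin{proof}
Take such $x$ and $z$, and fix $\theta\in{]1/g(z),1[}$. Put $C:=\R_+z$ and $S:=[0,\theta z]$. The ray $\{tz\mid t\ge\theta\}$ does not meet the closed bounded set $\cl U$. Its closed bounded parts are compact, so its distance $c$ from $\cl U$ is positive. With $\eps:=\min\{1,c/R\}$, define
\[
f(u):=\max\{d(u,C),\eps\,d(u,S)\},\qquad F(u):={[f(u),+\infty[},\qquad u\in X.
\]
The graph of $F$ is closed and convex, and $F\iv(0)=S\ni0$. For $u\in U$ we have $d(u,S)\le R$, and hence $d(u,C)\ge\min\{d(u,S),c\}\ge\eps\,d(u,S)$. So $f=d(\cdot,C)$ on $U$.

Let $u\in U\setminus S$ and $y\ge f(u)$, so that $y>0$. Let $w$ be a point of $C$ nearest to $u$. For small $t>0$, the point $u+t(w-u)$ lies in $U$, and therefore $(u+t(w-u),(1-t)y)\in\gph F$. With $\ga=1$, the corresponding quotient in \eqref{slope} is $ty/\max\{tf(u),ty\}=1$. Thus $F$ satisfies the $1$-slope condition on $U$.

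By admissibility, $d(u,S)\le L\,d(u,C)$ for all $u\in U$ with $d(u,C)<\mu$. Since $x\in\cl U$ and $d(x,C)\le\|z-x\|<\mu$, we get $d(x,S)\le L\|z-x\|$. The point $\theta z$ lies between $z$ and any point of $S$ nearest to $x$. By convexity of the norm,
\[
\|\theta z-x\|\le\max\{d(x,S),\|z-x\|\}\le L\|z-x\|.
\]
Now let $\theta\downarrow1/g(z)$.
\end{proof}

Condition \eqref{retr} depends on the unknown gauge in a nonlinear way. The main observation of this section is that it yields an invariance property with respect to \emph{linear} flows. Define
\[
\mathcal A:=\{v\otimes v^*-\ang{v^*,v}I\mid v\in\cB,\ v^*\in\cB^*\},
\]
and consider the inequality
\begin{equation}\label{flow}
g(e^{tA}x)\le e^{Lt}g(x)\quad\text{for all }A\in\mathcal A,\ t\ge0,\ x\in X.
\end{equation}
The operator $A=v\otimes v^*-\ang{v^*,v}I$ does not change when $(v,v^*)$ is replaced by $(-v,-v^*)$. If $\ang{u^*,u}=1$, then $\ang{u^*,Au}=-\ang{v^*,(I-u\otimes u^*)v}$. Consequently,
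\begin{equation}\label{key}
\sup_{A\in\mathcal A}\ang{u^*,Au}=\|I-u\otimes u^*\|\quad\text{whenever }\ang{u^*,u}=1.
\end{equation}

\begin{lemma}\label{Lflow}
\begin{enumerate}
\item If $L\ge1$, then \eqref{retr} implies \eqref{flow}.
\item If $U$ is convex, then \eqref{flow} implies $\ell(U)\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A=v\otimes v^*-bI\in\mathcal A$, where $b:=\ang{v^*,v}$. Put $\sigma(t):=\int_0^te^{bs}\,ds$. Then
\[
e^{tA}=e^{-bt}(I+\sigma(t)\,v\otimes v^*),\qquad 1+b\sigma(t)=e^{bt}.
\]
Take $t>0$ so small that $\sigma:=\sigma(t)$ satisfies $R\sigma<\mu$ and $L\sigma<1$. Let $g(x)=1$. We may assume that $a:=\ang{v^*,x}\ge0$. Put $z:=x+a\sigma v$ and $q:=g(z)$. We claim that
\begin{equation}\label{q}
q(1-L\sigma)\le1+b\sigma.
\end{equation}
If $q\le1$, this follows from $b\ge-1\ge-L$. If $q>1$, then $a>0$ and $\|z-x\|\le a\sigma\le R\sigma<\mu$, so \eqref{retr} gives $\|qx-z\|\le qLa\sigma$. Applying $v^*$, we obtain $(q-1)a-ab\sigma\le qLa\sigma$, and division by $a$ gives \eqref{q}.

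Since $g(e^{tA}x)=e^{-bt}q$, inequality \eqref{q} and homogeneity show that $g(e^{tA}x)\le(1-L\sigma(t))\iv g(x)$ for all $x\in X$. The bound on $t$ does not depend on $x$. For an arbitrary $t>0$ and large integers $k$, iteration yields
\[
g(e^{tA}x)\le(1-L\sigma(t/k))^{-k}g(x).
\]
The right-hand side tends to $e^{Lt}g(x)$ as $k\to\infty$.

(ii) If $g(u)=1$ and $u^*\in\partial g(u)$, then $\ang{u^*,e^{tA}u}\le e^{Lt}$ for $t\ge0$, with equality at $t=0$. Hence $\ang{u^*,Au}\le L$, and \eqref{key} applies.
\end{proof}

For $t\ge0$, let $\mathcal S_t$ be the set of all finite products $e^{t_kA_k}\cdots e^{t_1A_1}$ with $A_i\in\mathcal A$, $t_i\ge0$ and $\sum t_i=t$. Put $N(t):=\sup\{\|\Phi\|\mid\Phi\in\mathcal S_t\}$. Since $0\in\mathcal A$ and $\|A\|\le2$ for $A\in\mathcal A$, we have $1\le N(t)\le e^{2t}$. Also, $N(t+s)\le N(t)N(s)$. By Fekete's lemma, the \emph{growth rate}
\begin{equation}\label{omega}
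\omega(X):=\lim_{t\to\infty}\frac{\log N(t)}{t}=\inf_{t>0}\frac{\log N(t)}{t}
\end{equation}
is well defined.

\begin{theorem}\label{T1}
Let $X$ be a Banach space with $\dim X\ge2$.
\begin{enumerate}
\item If $U$ is a convex neighbourhood, then $\Gamma(U,\mu)=\ell(U)$ for every $\mu\in{]0,+\infty]}$. This number is the Lipschitz constant of the radial retraction $x\mapsto x/\max\{1,g(x)\}$.
\item We have
\[
\kappa(X)=\omega(X)=\inf\{\ell(U)\mid U\text{ is the open unit ball of an equivalent norm on }X\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The equality follows from Proposition~\ref{up} and Lemmas~\ref{test} and~\ref{Lflow}. If the retraction is $L$-Lipschitz, then $L\ge1$ and \eqref{retr} holds, so $\ell(U)\le L$ by Lemma~\ref{Lflow}.

Conversely, \eqref{retr} holds with $L=\ell(U)$ and $\mu=+\infty$. This gives the Lipschitz inequality for any pair $x,z$ with $g(x)\le g(z)$. If $1\le g(x)<g(z)$, apply \eqref{retr} to $x/g(x)$ and $z/g(x)$. If $g(x)<1<g(z)$, split the segment $[x,z]$ at a point where $g=1$. The cases $g(z)\le1$ and $g(x)=g(z)$ are immediate.

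(ii) Let $L$ be admissible for an arbitrary pair $(U,\mu)$. Lemmas~\ref{test} and~\ref{Lflow}(i) give \eqref{flow}. By \eqref{equiv}, $N(t)\le(R/r)e^{Lt}$, so $\omega(X)\le L$. Thus $\omega(X)\le\kappa(X)$. By (i), $\kappa(X)$ does not exceed the infimum in the statement.

Finally, let $L>\omega(X)$. Then $\sup_{t\ge0}e^{-Lt}N(t)<+\infty$, and therefore
\begin{equation}\label{RS}
g(x):=\sup\{e^{-Lt}\|\Phi x\|\mid t\ge0,\ \Phi\in\mathcal S_t\}
\end{equation}
is an equivalent norm. It satisfies \eqref{flow}, because $\mathcal S_te^{sA}\subset\mathcal S_{t+s}$. By Lemma~\ref{Lflow}(ii), its open unit ball $U$ has $\ell(U)\le L$.
\end{proof}

\begin{remark}
Formula \eqref{RS} is the continuous time form of the norm used by Rota and Strang \cite{RS} for the joint spectral radius. Here it serves only to define the neighbourhood. Slopes and distances are still measured in the original norm.
\end{remark}

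Every direction occurs among the vectors $u$ in \eqref{ell}. Theorem~\ref{T1}(ii) therefore gives a lower bound in terms of linear projections.

\begin{corollary}\label{lin}
$\displaystyle\kappa(X)\ge\pi(X):=\sup_{\|u\|=1}\ \inf_{\ang{\xi,u}=1}\|I-u\otimes\xi\|$.
\end{corollary}

\section{Optimal Neighbourhoods in Finite Dimensions}\label{S4}

In this section, $X$ is $\R^n$ with an arbitrary norm. We identify $X^*$ with $\R^n$, equipped with the dual norm $\|\cdot\|_*$.

\subsection{Construction of the Neighbourhood}

Let $\mathcal M$ be the set of symmetric positive semidefinite $n\times n$ matrices $M$ such that $\ang{M\xi,\xi}\le\|\xi\|_*^2$ for all $\xi$. This set is convex and compact. It contains positive definite matrices, and it contains $vv^T$ for every $v\in\cB$.

For a positive definite $M\in\mathcal M$, put $|x|_M:=\ang{M\iv x,x}^{1/2}$. By duality, $\|x\|\le|x|_M$. These matrices thus describe the centred ellipsoids contained in $\cB$. Set
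\[
\nu:=n(n-4)/4,\qquad\text{so that}\quad n+\nu=n^2/4.
\]

The following lemma is the source of the constant $2-2/n$.

\begin{lemma}\label{john}
Let $n\ge3$, let $M\in\mathcal M$ be positive definite, $|w|_M=1$ and $w^*:=M\iv w$. Suppose that
\begin{equation}\label{J}
|v|_M^2+\nu\ang{w^*,v}^2\le n+\nu\quad\text{for all }v\in\cB.
\end{equation}
Then $\|I-w\otimes w^*\|\le2-2/n$.
\end{lemma}

\begin{proof}
Let $v\in\cB$, $t:=\ang{w^*,v}$ and $z:=v-(n/2)tw$. Then
\[
|z|_M^2=|v|_M^2-nt^2+\frac{n^2}{4}t^2=|v|_M^2+\nu t^2\le\frac{n^2}{4},
\]
so $\|z\|\le n/2$. Since $v-tw=(1-2/n)v+(2/n)z$, we get $\|v-tw\|\le(1-2/n)+1$.
\end{proof}

For $n=4$, inequality \eqref{J} is John's estimate \cite{John} for the inscribed ellipsoid of maximal volume. For the other $n\ge3$, we let the ellipsoid depend on the direction and weight it by a power of its volume. The power is chosen so that \eqref{J} becomes the first order optimality condition.

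Define a norm $g$ on $\R^n$ as follows.
\begin{itemize}
\item If $n=2$, then $g(x):=\max_{w\in\cB}\det(x,w)$.
\item If $n=3$, then $g(x):=\max_{M\in\mathcal M}\ang{(\adj M)x,x}^{1/2}(\det M)^{1/6}$, where $\adj M$ is the adjugate matrix.
\item If $n=4$, then $g:=|\cdot|_M$, where $M$ maximizes the determinant on $\mathcal M$.
\item If $n\ge5$, then $g$ is the norm whose dual norm is
\[
h(\xi):=\max_{M\in\mathcal M}\ang{M\xi,\xi}^{1/2}(\det M)^{1/(2\nu)}.
\]
\end{itemize}
Each maximum over $\mathcal M$ is taken over a continuous family of seminorms. These are norms when $M$ is positive definite and vanish otherwise. So the maximum is a norm, and at a nonzero argument it is attained only at positive definite matrices.

\begin{theorem}\label{T2}
Let $\dim X=n\ge2$, and let $U$ be the open unit ball of the norm $g$ defined above. Then $\ell(U)\le2-2/n$. Consequently:
\begin{enumerate}
\item for all $\de>0$ and $\mu\in{]0,+\infty]}$, every mapping that satisfies \eqref{A} and the $\al$-slope condition on $\bx+\de U$ with $\mu$ is $\al$-subregular up to the factor $2-2/n$ on $\bx+\de U$ with $\mu$;
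\item the radial retraction of $X$ onto $\cl U$ is $(2-2/n)$-Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g(u)=1$ and $u^*\in\partial g(u)$. We show that $\|I-u\otimes u^*\|\le2-2/n$. Assertions (i) and (ii) then follow from Proposition~\ref{up} and Theorem~\ref{T1}(i).

\emph{Case $n=2$.} Here $g$ is the support function of the compact convex set $\{\det(\cdot,w)\mid w\in\cB\}$. Hence $u^*=\det(\cdot,w)$ for some $w\in\cB$ with $\det(u,w)=1$. By Cramer's rule, $v-\ang{u^*,v}u=\det(u,v)\,w$ for every $v$. This vector has norm at most $g(u)\|v\|=\|v\|$.

In the other cases, we move a positive definite $M\in\mathcal M$ along the segment $M+t(vv^T-M)$, $0\le t\le1$, where $v\in\cB$. The segment lies in $\mathcal M$. For nonzero $x$ and $\xi$, the functions $\log\det M$, $\log|x|_M^2$ and $\log\ang{M\xi,\xi}$ have at $t=0$ the respective derivatives
\begin{equation}\label{der}
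|v|_M^2-n,\qquad 1-\frac{\ang{M\iv x,v}^2}{|x|_M^2},\qquad \frac{\ang{\xi,v}^2}{\ang{M\xi,\xi}}-1.
\end{equation}

\emph{Case $n=3$.} Now $\nu=-3/4$. For a positive definite $M$, the expression maximized in the definition of $g(x)$ equals $|x|_M(\det M)^{2/3}$. Let $M$ be any maximizer for $x=u$. Then $M$ maximizes $\log\det M-\nu\log|u|_M^2$. By \eqref{der}, condition \eqref{J} holds with $w:=u/|u|_M$. Lemma~\ref{john} gives
\[
\|I-u\otimes\xi_M\|\le2-2/n,\qquad\text{where }\xi_M:=M\iv u/|u|_M^2.
\]
Since $g(u)=1$, the vector $\xi_M$ is the gradient of $|\cdot|_M(\det M)^{2/3}$ at $u$. By Lemma~\ref{max}, $u^*$ lies in the closed convex hull of these vectors. The function $\xi\mapsto\|I-u\otimes\xi\|$ is convex and continuous, so the bound holds for $u^*$.

\emph{Case $n=4$.} Now $\nu=0$ and $u^*=M\iv u$. The maximality of $\det M$ and \eqref{der} give \eqref{J} with $w:=u$, and Lemma~\ref{john} applies.

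\emph{Case $n\ge5$.} Now $\nu>0$. By duality, $h(u^*)=1$ and $u\in\partial h(u^*)$. Let $M$ be any maximizer in the definition of $h(u^*)$. Then $M$ maximizes $\log\det M+\nu\log\ang{Mu^*,u^*}$. Put $w^*:=u^*/\ang{Mu^*,u^*}^{1/2}$ and $w:=Mw^*$, so that $|w|_M=1$. By \eqref{der}, condition \eqref{J} holds. Lemma~\ref{john} gives
\[
\|I-x_M\otimes u^*\|\le2-2/n,\qquad\text{where }x_M:=Mu^*/\ang{Mu^*,u^*}.
\]
Since $h(u^*)=1$, the vector $x_M$ is the gradient at $u^*$ of the function $\xi\mapsto\ang{M\xi,\xi}^{1/2}(\det M)^{1/(2\nu)}$. By Lemma~\ref{max}, $u$ lies in the closed convex hull of these vectors, and the bound for $u$ again follows by convexity.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $n=2$, the norm $g$ is the \emph{antinorm}, and assertion (ii) is the theorem of Karlovitz \cite{Kar}; cf.\ \cite{MS}. We have included this case for completeness.
\item Every linear hyperplane of $X$ equals $\ker u^*$ for some pair $(u,u^*)$ in \eqref{ell}. Hence Theorem~\ref{T2} contains Bohnenblust's bound \cite{Boh}, which was not used in the proof. In general Banach spaces, bounds for the individual projections do not give the same bound for a neighbourhood; see Proposition~\ref{strict}.
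\end{enumerate}
\end{remark}

\subsection{Sharpness}

The constant in Theorem~\ref{T2} cannot be lowered in any dimension.

\begin{theorem}\label{T3}
Let $n\ge2$, and let $X$ be $\ell_\infty^n$ or $\ell_1^n$. Then $\Gamma(U,\mu)\ge2-2/n$ for every neighbourhood $U$ and every $\mu\in{]0,+\infty]}$. Hence the maximum of $\kappa$ over all $n$-dimensional normed spaces is $2-2/n$.
\end{theorem}

\begin{proof}
Let $u:=(1,\dots,1)$ and $\sum_j\xi_j=1$. Choose $i$ with $\xi_i\le1/n$ and $k$ with $\xi_k\ge1/n$. The norm of $I-u\otimes\xi$ on $\ell_\infty^n$ is at least the absolute sum of its $i$th row, which is
\[
|1-\xi_i|+\sum_{j\ne i}|\xi_j|\ge2(1-\xi_i)\ge2-2/n.
\]
Its norm on $\ell_1^n$ is at least the absolute sum of its $k$th column, which is
\[
|1-\xi_k|+(n-1)\xi_k\ge1+(n-2)\xi_k\ge2-2/n.
\]
So $\pi(X)\ge2-2/n$ in both cases. Apply Corollary~\ref{lin} and Theorem~\ref{T2}.
\end{proof}

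For the maximum norm, an optimal neighbourhood has a particularly simple form.

\begin{example}
Let $X=\ell_\infty^n$ with $n\ge3$. The unit ball has gap $2$: take $u=(1,\dots,1)$ and $u^*=(1,0,\dots,0)$ in \eqref{ell}.

Now let $U$ be the open unit ball of $\ell_q^n$ with $q:=n/2$. If $\|u\|_q=1$, the only subgradient has the components $u_j^*=|u_j|^{q-1}\operatorname{sign}u_j$. By Young's inequality, the absolute sum of the $i$th row of $I-u\otimes u^*$ satisfies
\begin{align*}
1-|u_i|^q+\sum_{j\ne i}|u_i||u_j|^{q-1}
&\le1-|u_i|^q+\frac{n-1}{q}|u_i|^q+\Big(1-\frac1q\Big)(1-|u_i|^q)\\
&=2-\frac1q+\Big(\frac nq-2\Big)|u_i|^q=2-\frac2n.
\end{align*}
Thus the $\ell_{n/2}$-balls are optimal neighbourhoods in $\ell_\infty^n$.
\end{example}

\section{The Optimal Gap in Banach Spaces}\label{S5}

By Theorem~\ref{T1}, $1\le\kappa(X)\le2$. In this section, we describe the spaces attaining each of the two extreme values.

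\subsection{When the Factor Two Can Be Improved}

The relevant geometric property goes back to the work of Amir and Franchetti \cite{AF} on projections onto hyperplanes.

\begin{definition}\label{DQ}
A Banach space is \emph{Q-convex} if there are an integer $m\ge2$ and an $\eps>0$ such that, for any $x_1,\dots,x_m\in\cB$,
\[
\|x_1+\dots+x_{k-1}-x_k\|\le k-\eps\quad\text{for some }k\in\{2,\dots,m\}.
\]
\end{definition}

\begin{theorem}\label{T4}
Let $X$ be a Banach space with $\dim X\ge2$. Then $\kappa(X)<2$ if and only if $X$ is Q-convex.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that $\kappa(X)<2$ and $X$ is not Q-convex. By Theorem~\ref{T1}(ii), there is an equivalent norm $g$ whose open unit ball $U$ satisfies $L:=\ell(U)<2$. Choose $\eps>0$ with $\theta:=L-1+\eps<1$. Note that $\theta>0$ and $\eps<1$.

Given $m\ge4$, there are $x_1,\dots,x_m\in\cB$ whose partial sums $s_k:=x_1+\dots+x_k$ satisfy $\|s_{k-1}-x_k\|>k-\eps$ for $2\le k\le m$. Choose $x_k^*\in\cB^*$ with $\ang{x_k^*,s_{k-1}-x_k}>k-\eps$. Then
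\begin{equation}\label{tri}
\ang{x_k^*,x_k}<-1+\eps,\qquad\ang{x_k^*,s_k}>k-2-\eps>k-3.
\end{equation}
For $4\le k\le m$, take $\xi_k\in\partial g(s_k)/g(s_k)$. By \eqref{ell}, $\|\ang{\xi_k,x_k}s_k-x_k\|\le L$. Applying $x_k^*$ and using \eqref{tri}, we get $\ang{\xi_k,x_k}\ang{x_k^*,s_k}<\theta$, and hence $\ang{\xi_k,x_k}\le\theta/(k-3)$. The subgradient inequality gives
\[
g(s_{k-1})\ge g(s_k)\big(1-\ang{\xi_k,x_k}\big)\ge g(s_k)\Big(1-\frac{\theta}{k-3}\Big).
\]
Since $\|s_3\|\le3$, it follows that
\[
g(s_m)\le g(s_3)\prod_{j=1}^{m-3}(1-\theta/j)\iv\le Cm^\theta,
\]
where $C$ depends only on $g$ and $\theta$. But $\|s_m\|>m-3$ by \eqref{tri}. For large $m$, this contradicts the equivalence of the norms.

\emph{Sufficiency.} Suppose that $\kappa(X)=2$. Fix $m\ge2$ and $\eps>0$. We will find vectors violating the condition in Definition~\ref{DQ} along a trajectory of almost maximal growth.

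By Theorem~\ref{T1}(ii) and \eqref{omega}, $N(m)=e^{2m}$. Let $\eta\in{]0,1/2[}$. There are a unit vector $x$ and piecewise constant functions $v:[0,m]\to\cB$ and $v^*:[0,m]\to\cB^*$ such that the solution of
\[
u'=\ang{v^*,u}v-\ang{v^*,v}u,\qquad u(0)=x,
\]
satisfies $\|u(m)\|>(1-\eta)e^{2m}$. On each interval where $(v,v^*)$ is constant, $\ang{v^*,u'}=0$. Changing the sign of $(v,v^*)$ on some of these intervals, we may therefore assume that $\ang{v^*,u}\ge0$.

Put $w(t):=e^{-2t}u(t)$. The operators in $\mathcal A$ have norm at most $2$, so $\|w\|$ is nonincreasing, and $1-\eta<\|w\|\le1$ on $[0,m]$. Define
\[
a:=\ang{v^*,w}\in[0,1],\qquad b:=\ang{v^*,v}\in[-1,1],\qquad\zeta:=(1-a)+(1+b).
\]
Then $w'=av-(2+b)w$. For small $\tau>0$, we have $\|w+\tau w'\|\le(1-\tau(2+b))\|w\|+\tau a$. Hence the Lipschitz function $\|w\|$ satisfies, almost everywhere,
\[
\|w\|'\le a-\|w\|-(1+b)\|w\|\le\eta-(1-a)-\frac{1+b}{2}\le\eta-\frac\zeta2.
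\]
Integration over $[0,m]$ gives
\begin{equation}\label{zeta}
\int_0^m\zeta(t)\,dt\le\eta_1:=2(m+1)\eta.
\end{equation}

Next write $w'=v-w+z$, where $z:=(a-1)v-(1+b)w$ satisfies $\|z\|\le\zeta$. Then
\[
w(t)=e^{-t}x+\int_0^te^{s-t}\big(v(s)+z(s)\big)\,ds.
\]
Apply $v^*(t)$, and use \eqref{zeta} and the identity $e^{-t}+\int_0^te^{s-t}\,ds=1$. This gives
\[
\int_0^te^{s-t}\big(1-\ang{v^*(t),v(s)}\big)\,ds\le1-a(t)+\eta_1.
\]
The integrand is nonnegative and $e^{s-t}\ge e^{-m}$. Integrating in $t$, we obtain
\begin{equation}\label{double}
\int_0^m\!\!\int_0^t\big(1-\ang{v^*(t),v(s)}\big)\,ds\,dt\le e^m(m+1)\eta_1.
\end{equation}

On the unit cube $\prod_{k=1}^m[k-1,k]$, consider the following sum of nonnegative terms:
\[
D(t_1,\dots,t_m):=\sum_{k}\big(1+b(t_k)\big)+\sum_{j<k}\big(1-\ang{v^*(t_k),v(t_j)}\big).
\]
By \eqref{zeta} and \eqref{double}, its mean value is at most $(1+e^m(m+1))\eta_1$. This is less than $\eps$ if $\eta$ was chosen small enough. Take a point of the cube where $D<\eps$, and put $x_k:=v(t_k)$. For every $k\in\{2,\dots,m\}$,
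\[
\|x_1+\dots+x_{k-1}-x_k\|\ge\sum_{j<k}\ang{v^*(t_k),v(t_j)}-b(t_k)\ge k-D>k-\eps.
\]
Since $m$ and $\eps$ were arbitrary, $X$ is not Q-convex.
\end{proof}

The next consequence does not depend on the choice of an equivalent norm.

\begin{corollary}\label{nonrefl}
If $X$ is not reflexive, then $\Gamma(U,\mu)\ge2$ for every neighbourhood $U$ and every $\mu\in{]0,+\infty]}$, with equality for balls.
\end{corollary}

\begin{proof}
We use a theorem of James and of Sch\"affer and Sundaresan \cite{Jam64,ScSu}. In a nonreflexive space, for all $m\ge2$ and $\eps>0$, there are $x_1,\dots,x_m\in\cB$ with
\[
\|x_1+\dots+x_{k-1}-x_k-\dots-x_m\|>m-\eps,\qquad k=2,\dots,m.
\]
Removing the last $m-k$ terms lowers the norm by at most $m-k$. So $X$ is not Q-convex, and $\kappa(X)=2$. The last assertion follows from $\ell(\B)\le2$.
\end{proof}

The shape of the neighbourhood can matter in infinite dimensions too, for instance in products with the maximum norm.

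\begin{example}
Hilbert spaces are Q-convex with $m=3$. Indeed, failure of the condition gives $\|x_1\pm x_2\|>2-\eps$, which contradicts the parallelogram law when $\eps=1/2$.

Let $X$ be the product of two nonzero Q-convex spaces, equipped with the maximum norm. We may use the same $m$ and $\eps$ for both factors. Suppose that $2m$ vectors of the unit ball of $X$ violate the condition in Definition~\ref{DQ} with this $\eps$. Of the $2m-1$ resulting strict inequalities, $m$ hold in the same factor. Keep only the vectors with these $m$ indices. By the triangle inequality, their components violate the condition in that factor, which is impossible. Hence $X$ is Q-convex, and $\kappa(X)<2$.

On the other hand, $\ell(\B)=2$. To see this, take unit vectors $u_1,u_2$ in the two factors and a unit functional $u_1^*$ with $\ang{u_1^*,u_1}=1$. The projection $I-(u_1,u_2)\otimes(u_1^*,0)$ maps $(-u_1,u_2)$ to $(0,2u_2)$.
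\end{example}

\subsection{Comparison with Linear Projections}

The bound in Corollary~\ref{lin} suffices to identify the spaces in which the gap can be closed. The argument is the classical one for nonexpansive retractions; cf.\ \cite{FK,Gru}.

\begin{corollary}
Let $\dim X\ge2$. Then $\kappa(X)=1$ if and only if $\dim X=2$ or $X$ is a Hilbert space.
\end{corollary}

\begin{proof}
Planes are covered by Theorem~\ref{T2}, and $\ell(\B)=1$ in a Hilbert space. Conversely, let $\kappa(X)=1$, and let $Z\subset X$ be a three-dimensional subspace. Restrict the projections in Corollary~\ref{lin} with $u\in Z$ to $Z$. By compactness, every line through $0$ in $Z$ is the kernel of a norm one projection on $Z$. Passing to adjoints, we see that every two-dimensional subspace of $Z^*$ is the range of a norm one projection. By Kakutani's theorem \cite{Kak}, a three-dimensional space with this property is Euclidean. So $Z$ is Euclidean, and the parallelogram law holds in $X$ whenever $\dim X\ge3$.
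\end{proof}

The same bound shows that in some spaces no shape improves on the ball.

\begin{example}
Let $X=L_q[0,1]$ with $1<q<\infty$, and let
\[
C_q:=\max_{0<t<1}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}\big(t^{1/(q-1)}+(1-t)^{1/(q-1)}\big)^{1-1/q}
\]
be Franchetti's constant \cite{Fra}. We use two facts from \cite[Corollary~3.5 and formula~(10)]{SS}. First, $\|I-T\|\ge C_q$ if $T$ is compact on $X$ and $I-T$ is not invertible. Hence $\pi(X)\ge C_q$. Second, the expectation operator $E$ satisfies $\|I-E\|\le C_q$ on $L_q$ over any probability space.

For a unit vector $u$ and its norming functional $u^*$, the operator $I-u\otimes u^*$ is the identity on functions supported in $\{u=0\}$. On functions supported in $\{u\ne0\}$, the isometry $f\mapsto f/u$ turns it into $I-E$ for the probability measure $|u|^q\,dt$. So $\ell(\B)\le C_q$, and $\kappa(X)=\ell(\B)=C_q$.
\end{example}

In general, however, the optimal gap cannot be computed from the individual projections.

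\begin{proposition}\label{strict}
There is a Banach space $X$ with $\pi(X)<\kappa(X)=2$.
\end{proposition}

\begin{proof}
James \cite{Jam74} constructed a nonreflexive Banach space $X$ such that, for some $\eps>0$,
\begin{equation}\label{oct}
\min_\pm\|x_1\pm x_2\pm x_3\|\le3-\eps\quad\text{for all }x_1,x_2,x_3\in\cB.
\end{equation}
By Corollary~\ref{nonrefl}, $\kappa(X)=2$. We show that $\pi(X)<2$; for related conditions on projection constants, see \cite{AF}.

Suppose that $\pi(X)=2$. Given $\eta\in{]0,1[}$, choose a unit vector $u$ with $\|I-u\otimes\xi\|>2-\eta$ whenever $\ang{\xi,u}=1$. Let $K$ be the closed convex hull of $\{Au\mid A\in\mathcal A\}$. Then $(2-\eta)u\in K$. Otherwise, some $\xi$ satisfies $\sup_K\xi<(2-\eta)\ang{\xi,u}$. Since $0\in K$, we have $\ang{\xi,u}>0$, and after normalizing $\xi$ we reach a contradiction with \eqref{key}.

Hence there is a finite convex combination with
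\[
\Big\|\sum_i\lambda_i(a_iv_i-b_iu)-2u\Big\|<2\eta,
\]
where $v_i\in\cB$, $v_i^*\in\cB^*$, $a_i:=\ang{v_i^*,u}\ge0$ and $b_i:=\ang{v_i^*,v_i}$. Put $\bar a:=\sum\lambda_ia_i$ and $\bar b:=\sum\lambda_ib_i$. The triangle inequality gives first $(1-\bar a)+(1+\bar b)<2\eta$, and then $\|\sum\lambda_iv_i-u\|<4\eta$. It follows that $\sum_{i,j}\lambda_i\lambda_j\ang{v_i^*,v_j}>1-6\eta$.

Draw four pairs $(x_k,x_k^*)$ independently from the pairs $(v_i,v_i^*)$, with probabilities $\lambda_i$. The sum of nonnegative terms
\[
\sum_{k}\big(1+\ang{x_k^*,x_k}\big)+\sum_{j\ne k}\big(1-\ang{x_k^*,x_j}\big)
\]
has expectation less than $4\cdot2\eta+12\cdot6\eta=80\eta$. Fix an outcome where it is less than $80\eta$. Up to an overall sign, a vector $x_1\pm x_2\pm x_3$ has at most one minus sign. Apply $x_k^*$ if this sign stands at $x_k$, and $x_4^*$ if there is none. In each case the norm exceeds $3-80\eta$, which contradicts \eqref{oct} for small $\eta$.
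\end{proof}

\section{Implicit Multifunctions}\label{S6}

We now consider the implicit multifunction $G(p):=F_p\iv(\by)$ without requiring that $\bx\in G(p)$. The estimates change little as long as $G(p)$ stays close to $\bx$.

\begin{proposition}\label{impl}
Let $U$ be a convex neighbourhood with $r\B\subset U$, and let $0<\rho<r$. Suppose that $\gph F_p$ is closed and convex and $d(\bx,G(p))<\rho$ for all $p\in P$. If $F$ satisfies the $\al$-slope condition on $\bx+U$ with $\mu$, then it is $\al$-subregular on $\bx+U$ with $\mu$ up to the factor
\[
L:=\ell(U)\,\frac{r}{r-\rho}.
\]
\end{proposition}

\begin{proof}
Let $\bx=0$, fix $p$, and choose $s\in G(p)$ with $\|s\|<\rho$. Proposition~\ref{up} applies to $F_p$ with the reference point $s$ and the neighbourhood $U-s$. So it suffices to show that $\ell(U-s)\le L$.

The pairs in \eqref{ell} for $U-s$ are $(u-s,u^*/(1-\sigma))$, where $(u,u^*)$ is such a pair for $U$ and $\sigma:=\ang{u^*,s}$. Here $\|u^*\|\le1/r$ and $|\sigma|\le\rho/r$. Direct multiplication shows that
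\[
I-\frac{(u-s)\otimes u^*}{1-\sigma}=(I-u\otimes u^*)\Big(I+\frac{s\otimes u^*}{1-\sigma}\Big).
\]
The last factor has norm at most $1+\rho/(r-\rho)=r/(r-\rho)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item If $\dim X=n$ and $U$ is a multiple of the set in Theorem~\ref{T2}, then $L\le(2-2/n)\,r/(r-\rho)$. By Theorem~\ref{T3}, the limit of this bound as $\rho\downarrow0$ is the best possible.
\item Suppose in addition that $P$ is a metric space and $l>0$, and that $d(\by,F(p,x))\le l\,d(p,p')$ whenever $x\in G(p')\cap(\bx+U)$ and $d(p,p')<\al\mu/l$. As in \cite[Section~5.3]{CK21}, Proposition~\ref{impl} then gives the Aubin type estimate $d(x,G(p))\le(Ll/\al)\,d(p,p')$ for these $x$, $p$ and $p'$. It holds on the same set on which the slope condition was checked.
\end{enumerate}
\end{remark}

The final example shows that both convexity and some assumption on the location of the solutions are needed.

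\begin{example}
Let $X=Y=\R$, $\bx=\by=0$, $U={]-1,1[}$ and $0<\eps<\mu$. Put $F(x):={[1+\eps-x,+\infty[}$ for $x\le1$, and $F(x):=\emptyset$ for $x>1$. The graph is closed and convex. Moving in the direction $(1,-1)$ shows that the $1$-slope condition holds on $U$ with $\ga=1$. The residual tends to $\eps$ as $x\uparrow1$, while $F\iv(0)=\emptyset$. Hence \eqref{est} fails for every $L$.

Now add the point $(0,0)$ to the graph. The new graph is closed but not convex, the slope condition still holds, and $F\iv(0)=\{0\}$. Letting $x\uparrow1$ in \eqref{est} gives $L\ge1/\eps$. So no finite factor serves all such mappings.
\end{example}

\end{document}
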